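# Shannon capacity sets the sample size for estimating causal strength in lag-one nonlinear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery methods for time series fight the curse of dimensionality by conditioning on a few selected parents. Here we determine how much of the curse must remain. We consider lag-one networks in which each variable is an arbitrary function, bounded by $B$, of at most $k$ parents, plus standard Gaussian noise. The strength of a link is its residual covariance under momentary conditional independence (MCI) conditioning. As $k$ grows, estimating this strength to a small fixed accuracy takes $e^{kC+o(k)}$ time steps, where $C$ is the Shannon capacity of the Gaussian channel with input amplitude $B$. Below this threshold no method can always find even the sign of a strong link, although the graph is supplied and the mechanisms have Lipschitz constants polynomial in $k$. Above it, and given $O(k\log N)$ further steps, a computationally expensive least-squares estimator recovers the time-averaged strengths of all links among $N$ variables. It needs no knowledge of the graph and no smoothness, faithfulness or mixing assumption. For testing whether a link is absent, we show that the exponent lies between $\max\{C/2,\,C-3B^4\}$ and $C$.

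## Introduction

How long must a climate index be observed before its drivers can be ranked? How much longer must a neural recording be if the target region has one more input? For linear models the answer grows gently with the number of drivers. For nonlinear models one expects exponential growth, and the base of the exponential then decides what is feasible.

The PCMCI method of Runge et al. [1] was designed to reduce this cost. Instead of conditioning on the past of all $N$ variables, it selects parents and then applies the MCI test, which conditions on the parents of both ends of a link. Its authors prove consistency, analyze MCI for arbitrary nonlinear mechanisms with additive noise, and propose its value as a causal strength by which links can be ranked. These results concern population quantities. They leave open how much data is needed and how much a better method could save.

Later theory answers related questions. Conditional independence cannot be tested without restrictions [2]. Under smoothness assumptions in fixed dimension there are minimax bounds for testing [3] and for residual covariances [4]. Recent time series tests are valid when the regressions they use converge fast enough [5]. With discrete confounders, estimating an average effect requires nearly as many samples as there are categories [6]. Closest to our work, Goldfeld et al. [7] estimate the entropy of a Gaussian-smoothed distribution and give upper and lower bounds that are exponential in the dimension, with different bases. Their lower bound already combines channel codes with the hardness of discrete estimation. To our knowledge, the exact base was not known for causal strength in a continuous nonparametric model.

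We find this base for lag-one networks with bounded mechanisms and Gaussian noise. Asymptotically, each parent multiplies the required record length by $e^C$, where $C$ is the capacity of the channel formed by the dynamical noise. The exponent is the same whether the parents are known or have to be found.

## Causal strength

### Motivating example

Suppose that a common driver sets the mean of a variable $X$ and, at the same time, writes one of $M$ patterns onto about $k$ other variables $W$. One step later a target $Y$ responds. The variables $X$ and $Y$ may be correlated because $Y$ responds to $X$. They may also be correlated because $Y$ recognizes the pattern in $W$.

Noise limits the second explanation. By Shannon's coding theorem, $Y$ can recognize about $e^{kC}$ patterns and no more. An analyst who sees every pattern many times can therefore separate the two explanations. One might hope that $\sqrt M$ observations suffice, since patterns then start to repeat. We show that a few frequent patterns can make the repetitions uninformative until the record length is $M^{1-o(1)}$.

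### Model and effect size

We consider networks

$$X^j_t=g_j(\mathbf X_{t-1})+\eta^j_t,\qquad j=1,\dots,N,\tag{1}$$

with independent standard Gaussian noise. Each mechanism $g_j$ is measurable, satisfies $|g_j|\le B$, and depends on at most $k$ coordinates.

Given its own parents and the other parents of $X^j_{t+1}$, the residual of $X^i_t$ is $\eta^i_t$. The covariance of the two MCI residuals is therefore

$$\theta_{ij}=E[\eta^i_tX^j_{t+1}].$$

We call this the strength of the link. It is zero for an absent link, and for a Lipschitz mechanism it is the average slope $E[\partial_i g_j]$. Since no mixing rate is assumed, our estimator targets the corresponding average $\bar\theta_{ij}$ over the states actually visited (Sect. S1). The lower bounds hold for both versions.

## Results

### The threshold

Let $C=C(B)$ be the largest mutual information, in nats, between a random variable $U\in[-B,B]$ and $U$ plus standard Gaussian noise. It satisfies [8]

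$$\tfrac12\log\Big(1+\frac{2B^2}{\pi e}\Big)\le C\le\tfrac12\log(1+B^2).$$

For every $R<C$ and large $k$, a record of length $e^{kR}$ cannot distinguish a strongly positive link from a strongly negative or a negligible one (Theorem 2). Here "strong" means a strength bounded away from zero in terms of $B$ alone. Applied to two independent copies of the network, this also shows that ranking a strong and a negligible link can be no better than a coin flip.

For every $R>C$ and large $k$, a record of length $e^{kR}+O(k\log N)$ suffices to estimate all $\bar\theta_{ij}$ to any fixed accuracy and confidence (Theorem 1). Thus, if for example $2k\le N\le e^k$, the threshold record length $T^*$ for small fixed accuracy satisfies

$$\frac{\log T^*}{k}\longrightarrow C(B).$$

### The value of condition selection

The hard networks have only $k+o(k)$ variables. Without sparsity the threshold is therefore $e^{NC+o(N)}$. Condition selection can replace $N$ by $k$ in this exponent, and an oracle supplying the graph cannot lower it further. MCI conditions on up to $2k$ variables, but no corresponding factor of two is needed in the exponent.

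### Detecting links

Thresholding the estimates detects all strong links without false positives, with high probability, at any rate above $C$. Conversely, no test can separate an absent link from a strong one at a rate below $\max\{C/2,\,C-3B^4\}$ (Theorem 3). Since $C\sim B^2/2$ as $B\to0$, the two bounds agree to first order for weak coupling.

## Discussion and conclusion

Dynamical noise limits how much a mechanism can learn about the hidden means of its parents, and hence how intricate confounding can be. In model (1) this limit replaces smoothness as the reason that estimation is possible, and it fixes the exponent of the sample size exactly.

The results are asymptotic in $k$ and concern the worst case. They do not contradict good performance on simple mechanisms, such as the additive ones in the experiments of ref. [1]. The lower bounds also apply when longer lags are allowed. The upper bound uses a single lag and a known noise level, and its estimator is not computationally practical. Like any covariance, $\theta$ can vanish for a link that is present.

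We have not determined the exact exponent of detection for fixed $B$. For discrete variables, conditional independence can be tested with far fewer samples than categories [9], so detection may be cheaper than ranking when coupling is strong.

## Materials and Methods

All proofs are in the Supplementary Material. The upper bound uses channel resolvability [10] in the form of an importance sampling estimate [11], average derivatives [12], and the principle that a predictor which cannot be improved by a slightly larger model has uncorrelated residuals [13]. The lower bounds use random coding [8], moment matching [14, 15], and deterministic functions that imitate hidden randomness [2, 16]. Near capacity a record contains many decoding errors, so we compare the laws of the noisy records directly rather than reducing to a discrete problem.

# Supplementary Material

## S1 Definitions

Throughout, $B>0$ is fixed and limits are taken as $k\to\infty$. We write $\varphi$ for the standard Gaussian density and $\xi$ for a standard Gaussian vector, in any dimension. A *network* is a model of the form (1), and its *record* is $\mathbf X_1,\dots,\mathbf X_T$. Boundedness gives Doeblin's condition, so every network has a unique stationary law.

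**Definition 1 (Causal strength).** The strength $\theta_{ij}$ is $E[\eta^i_tX^j_{t+1}]$ under the stationary law. For any initial state $\mathbf X_0$, the time-averaged strength is

$$\bar\theta_{ij}=\frac1{T-1}\sum_{t=1}^{T-1}\operatorname{Cov}(X^i_t,X^j_{t+1}\mid \mathbf X_{t-1}).$$

Both vanish if $g_j$ does not depend on coordinate $i$. Under stationarity, $E\bar\theta_{ij}=\theta_{ij}$.

We use the following characterization of capacity [17]. There is a law $P^*$ on $[-B,B]$ with mutual information $C$, and its output density $q=P^**\varphi$ satisfies

$$D\big(\varphi(\cdot-u)\,\|\,q\big)\le C\qquad\text{for all }|u|\le B.\tag{S1}$$

Finally, for $a$ uniform on $\{-B,B\}$, put

$$v_B=E\operatorname{Var}(a\mid a+\xi)>0,\qquad \kappa_0=v_B/20.$$

## S2 Estimation above the threshold

**Theorem 1 (Sufficiency).** *Let $R>C$ and $\kappa>0$. There are constants $k_0(B,R,\kappa)$ and $K(B,\kappa)$ and an estimator $\hat\theta$ such that the following holds. If $k\ge k_0$, $N\ge2$, $0<\alpha<1$ and*

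$$T\ge e^{kR}+Kk\log(N/\alpha),$$

*then, for every network (1) and every initial state,*

$$P\Big(\max_{i,j}|\hat\theta_{ij}-\bar\theta_{ij}|>\kappa\Big)\le\alpha .$$

*The estimator does not use the graph.*

### S2.1 The estimator

Fix $R_1\in(C,R)$ and put $M=\lceil e^{kR_1}\rceil$, $h=\kappa/2$ and $L=\lceil2B^2/h^2\rceil+2$. Let $\Gamma$ be the set of multiples of $1/k$ in $[-B,B]$, and let $[\cdot]_B$ denote clipping to $[-B,B]$.

We define finite classes of predictors, starting from $\mathcal F_0=\{0\}$. Choose $f\in\mathcal F_\ell$, an index $i$, a sign $s$, a set $S$ of at most $k$ indices, and points $c^1,\dots,c^M\in\Gamma^N$. Put

$$F(c,z)=[f(z)+sh(z_i-c_i)]_B,\qquad H(c,z_S)=E\,F\big(c,(z_S,\,c_{S^c}+\xi_{S^c})\big),$$

and

$$f'(z)=\frac{\sum_{u=1}^M H(c^u,z_S)\,\varphi(z_S-c^u_S)}{\sum_{u=1}^M\varphi(z_S-c^u_S)}.\tag{S2}$$

The class $\mathcal F_{\ell+1}$ consists of all such $f'$.

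Every predictor is bounded by $B$ and depends on at most $k$ coordinates. Only $2k+1$ coordinates of each $c^u$ can matter in (S2). Hence, for $\ell\le L$,

$$\log|\mathcal F_\ell|=O(Mk\log k+k\log N).\tag{S3}$$

Differentiating the weights in (S2) gives a weighted covariance of $H$ with a coordinate of $c^u$, which is at most $B^2$ in absolute value. By induction, members of $\mathcal F_\ell$ are $\ell(B^2+h)$-Lipschitz in each coordinate.

Let $n=T-1$. For each target $j$, choose $\ell\le L$ and $\hat f\in\mathcal F_\ell$ to minimize

$$\frac1n\sum_{t=1}^n\big(X^j_{t+1}-f(\mathbf X_t)\big)^2+\frac{\ell h^2}2,\tag{S4}$$

and report $\hat\theta_{ij}=n^{-1}\sum_{t=1}^n\partial_i\hat f(\mathbf X_t)$. The derivatives exist almost surely.

### S2.2 Accuracy

The proof rests on two lemmas. In both, $\mu$ has an arbitrary law $\pi$ on $[-B,B]^N$ and $z=\mu+\xi$. The $o(1)$ terms are uniform in $N$, $\pi$ and the functions involved.

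**Lemma 1.** *Let $|S|\le k$, and let $H(\mu,z_S)$ be any measurable function bounded by $B$. There are $c^1,\dots,c^M$ in the support of $\pi$ for which the ratio (S2) satisfies*

$$E\big|f'(z)-E[H\mid z_S]\big|=o(1).$$

*Proof.* Let $p$ be the density of $z_S$ and $\Lambda(\mu,z_S)=\varphi(z_S-\mu_S)/p(z_S)$. Put $\varepsilon=(R_1-C)/3$ and $\gamma=e^{k(C+2\varepsilon)}$.

Given $\mu$, the variable $\log\{\varphi(z_S-\mu_S)/q^{\otimes S}(z_S)\}$ is a sum of at most $k$ independent terms. Each has mean at most $C$ by (S1). Each is a $2B$-Lipschitz function of a standard Gaussian variable, so its variance is at most $4B^2$. Moreover, $E[q^{\otimes S}(z_S)/p(z_S)]=1$. The inequalities of Chebyshev and Markov give

$$\delta:=P(\Lambda>\gamma)\le \frac{4B^2}{k\varepsilon^2}+e^{-k\varepsilon}.$$

Draw $c^1,\dots,c^M$ independently from $\pi$, independently of $z$, and let

$$I(H)=\frac1M\sum_u\Lambda(c^u,z_S)H(c^u,z_S).$$

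Given $z_S$, its mean is $E[H\mid z_S]$. The part of the sum with $\Lambda\le\gamma$ has conditional variance at most $B^2\gamma/M$. The other part has expected absolute value at most $B\delta$. Therefore

$$E\big|I(H)-E[H\mid z_S]\big|\le B\big(\sqrt{\gamma/M}+2\delta\big)=o(1).$$

In the same way, $E|I(1)-1|=o(1)$. Since $f'=I(H)/I(1)$ and $|f'|\le B$, we have $|f'-I(H)|\le B|1-I(1)|$. The claim thus holds on average over the points, and hence for some choice of them. ∎

**Lemma 2.** *Let $g$ be bounded by $B$ and depend on at most $k$ coordinates, and let $f\in\mathcal F_\ell$. If $|E[\xi_i(g-f)(z)]|\ge h$ for some $i$, then some $f'\in\mathcal F_{\ell+1}$ satisfies*

$$E(g-f')^2\le E(g-f)^2-h^2+o(1).$$

*Proof.* Let $S$ be the set of coordinates on which $g$ depends, and let $s$ be the sign of $E[\xi_i(g-f)]$. Clipping cannot increase the distance to $g$, so

$$E\big(g(z)-F(\mu,z)\big)^2\le E(g-f-sh\xi_i)^2\le E(g-f)^2-h^2.$$

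Now round $\mu$ to $\Gamma^N$. At most $2k+1$ coordinates of $z$ are involved, and their conditional law changes by $O(k^{-1/2})$ in total variation. The function $F$ changes by at most $h/k$. The left side therefore changes by $o(1)$.

Under the rounded law, Jensen's inequality gives $E(g-E[F\mid z_S])^2\le E(g-F)^2$, because $g$ is a function of $z_S$. Also $E[F\mid z_S]=E[H\mid z_S]$. By Lemma 1, this function can be replaced by a member $f'$ of $\mathcal F_{\ell+1}$ at a cost of $o(1)$. Undoing the rounding changes $E(g-f')^2$ by another $o(1)$. ∎

*Proof (Theorem 1).* Let $\pi$ be the empirical law of the mean vectors $(g_i(\mathbf X_{t-1}))_{i\le N}$, $t=1,\dots,n$, and write $E_\pi$ for the expectation used in the lemmas. Then $\bar\theta_{ij}=E_\pi[\xi_ig_j(z)]$.

For fixed $i$, $j$ and $f\in\bigcup_{\ell\le L}\mathcal F_\ell$, consider

$$\frac1n\sum_t(g_j-f)^2(\mathbf X_t)-E_\pi(g_j-f)^2,\qquad \frac2n\sum_t\eta^j_{t+1}(g_j-f)(\mathbf X_t),\qquad \frac1n\sum_t\partial_if(\mathbf X_t)-E_\pi\partial_if.$$

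Each is an average of martingale differences that are conditionally sub-Gaussian, with constants depending only on $B$ and $\kappa$. Apply Azuma's inequality and a union bound, using (S3). For suitable $K$ and $k_0$, with probability at least $1-\alpha$ all these quantities are at most $\min\{h^2/16,h\}$ in absolute value. We work on this event.

The first term of (S4) then equals $E_\pi(g_j-f)^2$ plus a quantity independent of $f$, up to an error of $h^2/8$. Comparison with $f=0$ shows that the selected level satisfies $\ell h^2/2\le B^2+h^2/4$. Hence $\ell+1\le L$.

Suppose that $|E_\pi[\xi_i(g_j-\hat f)]|\ge h$ for some $i$. Lemma 2 provides a predictor at level $\ell+1$ that lowers (S4) by at least $h^2-h^2/4-h^2/2-o(1)$. This is positive for large $k$, a contradiction.

Thus $|\bar\theta_{ij}-E_\pi[\xi_i\hat f]|<h$ for every $i$. Gaussian integration by parts gives $E_\pi[\xi_i\hat f]=E_\pi\partial_i\hat f$, which is within $h$ of $\hat\theta_{ij}$. The total error is at most $2h=\kappa$. ∎

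## S3 Impossibility below the threshold

Fix $R>0$ and, from now on, put

$$T=\lceil e^{kR}\rceil,\quad n=T+2,\quad m=\lceil3Rk/\log k\rceil,\quad d=k-1-m,\quad r=\lceil5Rk\rceil.$$

The graph $\mathcal G_k$ has two parentless blocks $V,V'\in\mathbb R^m$, a block $W\in\mathbb R^d$, and scalar variables $X$ and $Y$. Its links run from $V$ to $X$ and $W$, and from $X$, $W$ and $V'$ to $Y$. It has $k+o(k)$ variables and, for large $k$, maximal in-degree $k$. Larger networks are obtained by adding independent noise variables.

We write $\theta$ and $\bar\theta$ for the strengths of $X\to Y$. A *prior* is a distribution on networks whose links lie in $\mathcal G_k$. It induces a law of the stationary record.

**Theorem 2 (Necessity).** *Let $0<R<C$. There are priors $\Pi_+,\Pi_0,\Pi_-$ on networks with $k^4$-Lipschitz mechanisms such that:*

1. *The three laws of the record are $o(1)$ apart in total variation.*
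2. *With probability tending to one, $\theta,\bar\theta>\kappa_0$ under $\Pi_+$ and $\theta,\bar\theta<-\kappa_0$ under $\Pi_-$. Under $\Pi_0$, both tend to zero in probability.*

*In particular, every estimator of either strength errs by at least $\kappa_0$, on some network, with probability at least $1/2-o(1)$.*

### S3.1 From independent samples to networks

We use a random attenuation $\lambda$ of one of two kinds. The *sharp* kind is $\lambda=1$. The *soft* kind is $\lambda=\min\{1,k^2\min_{1\le i\le r}|G_i|\}$ for independent standard Gaussians $G_i$. In both cases $P(\lambda<1)\le r/k^2=o(1)$.

**Definition 2 (Admissible law).** A law $Q$ of $(x,w,b)\in\mathbb R\times\mathbb R^d\times[-B,B]$ is admissible if it is generated as follows. Draw $(a,c)$ from some law $\pi$ on $[-B,B]^{1+d}$ and put $(x,w)=\lambda(a,c)+\xi$, with $\lambda$ and $\xi$ drawn independently. Given $(x,w)$, draw $b$ from the density

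$$\frac1{2B}\Big(1+\frac{\beta(x,w)\,b}{2B}\Big),\qquad |b|\le B,\tag{S5}$$

where $|\beta|\le1$. Writing $\xi_0$ for the noise in $x$, set

$$\theta(Q)=E[\xi_0b]=\tfrac B6E[\xi_0\,\beta(x,w)].$$

**Lemma 3.** *For every admissible $Q$ there is a prior with the following properties, uniformly in $Q$.*

1. *The law of the record is within $o(1)$, in total variation, of the image of $Q^{\otimes n}$ under a Markov kernel that does not depend on $Q$.*
2. *Both $\theta-\theta(Q)$ and $\bar\theta-\theta(Q)$ tend to zero in probability.*
3. *If $\beta$ does not depend on $x$, the link $X\to Y$ is absent.*
4. *If $\lambda$ is soft and $\beta$ is $B$-Lipschitz in each coordinate, all mechanisms are $k^4$-Lipschitz with probability $1-o(1)$.*

*Proof.* Let $e_i$ be the basis vectors of $\mathbb R^k$, indexed modulo $k$. For $ku=i+s$ with $i\in\mathbb Z$ and $0\le s<1$, put $e(u)=\cos(\pi s/2)e_i+\sin(\pi s/2)e_{i+1}$. For a tensor $\Omega$ of independent standard Gaussians, define the field

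$$G(v)=\langle\Omega,\,e(v_1)\otimes\dots\otimes e(v_m)\rangle .$$

Each $G(v)$ is standard Gaussian. Take independent copies $G_0,\dots,G_r$. Also draw a table that assigns an independent sample from $\pi$ to each sign pattern in $\{\pm1\}^r$.

The mechanisms of $V$ and $V'$ are zero. At input $v$, the mechanism of $(X,W)$ returns the table entry for the signs of $G_1(v),\dots,G_r(v)$, multiplied by the attenuation computed from these values. At input $(x,w,v')$, the mechanism of $Y$ returns the quantile of (S5) at level $\Phi(G_0(v'))$, where $\Phi$ is the Gaussian distribution function. Property 3 is immediate.

Ad 1) The record is contained in the $n$ blocks $(V_{t-2},V'_{t-1},X_{t-1},W_{t-1},Y_t)$, $t=1,\dots,n$. A standard Gaussian reduced modulo one has density at most 2. The product vectors $\bigotimes_ie(v_i)$ at two independent inputs are therefore orthogonal, except with probability at most $(6/k)^m=o(n^{-2})$.

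Condition on inputs for which this orthogonality holds among all the $V$'s and among all the $V'$'s. The field values are then independent standard Gaussians. Their signs are independent of their magnitudes, and the $n$ sign patterns are distinct except with probability at most $n^22^{-r}=o(1)$. Reveal each table entry when it is first used. This couples the blocks, with failure probability $o(1)$, to independent draws from $Q$, supplemented by independent $V,V'$ and by $Y=b+\eta^Y$.

Ad 2) Given the network, $\theta$ is the mean of $\xi_0b$ in one block, and $\theta^2$ is the mean of the product of this quantity over two blocks. The coupling preserves the noise, and these variables have bounded second moments. Hence $E\theta=\theta(Q)+o(1)$ and $E\theta^2=\theta(Q)^2+o(1)$. Given the network, $\bar\theta$ is an average of bounded functions of the independent $V_t$, each with mean $\theta$.

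Ad 4) On each of the $k^m$ grid cubes in a period, $G$ is a multilinear form on $(\mathbb R^2)^m$ evaluated at unit vectors. Each partial derivative is $\pi k/2$ times another such value. The norm of the form is at most twice its maximum over a product of $1/(2m)$-nets of the circle, and $7m$ points per net suffice.

This involves $(r+1)(7mk)^m=e^{O(k)}$ standard Gaussians in total. With probability $1-o(1)$, all partial derivatives of all fields are therefore $O(k^{3/2})$. The soft attenuation vanishes wherever a sign changes, so the mechanisms of $X$ and $W$ have Lipschitz constant $O(k^2k^{3/2}\sqrt m)=o(k^4)$. The quantile of (S5) is $4B$-Lipschitz in the level and $B/2$-Lipschitz in $\beta$, so the mechanism of $Y$ has Lipschitz constant $O(k^2)$. ∎

### S3.2 Hiding the repetitions

**Lemma 4.** *For every integer $L\ge2$ there are finitely supported probability laws $\nu_0,\nu_1$ on $[0,\infty)$ whose moments of orders $2,\dots,L$ agree, such that the mean of $\nu_0$ lies in $[5/6,11/12]$ and the mean of $\nu_1$ is at most $1/12$.*

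*Proof.* Let $p_0=\varepsilon$ and $p_i=i$ for $1\le i\le L-1$. Put

$$u_i=\frac{A}{p_i^2\prod_{j\ne i}(p_i-p_j)},$$

with $A$ chosen so that $u_0p_0=5/6$. A divided difference on $L$ points annihilates polynomials of degree at most $L-2$. Hence $\sum_iu_ip_i^\ell=0$ for $2\le\ell\le L$. Since $A=O(\varepsilon)$, we have $\sum_{i\ge1}|u_i|p_i\le1/12$ for small $\varepsilon$.

The positive and negative parts of $\sum_iu_i\delta_{p_i}$ now have the required moments. Multiply all locations by a large constant and divide all weights by it. This preserves the first moments and the moment equalities, and makes both total masses less than one. Put the remaining mass at zero. ∎

*Proof (Theorem 2).* Choose $R<R_1<R_2<C$, put $M=\lceil e^{kR_1}\rceil$, and fix $L\ge2$ with $L(R_1-R)>R_1$. Let $\zeta_*$ bound the supports of the laws in Lemma 4. Use soft attenuation.

There are $2M$ slots. The first $M$ have family $\sigma_j=+1$ and the others have $\sigma_j=-1$. Each slot independently receives a uniform sign $s_j$, a pattern $c_j\sim(P^*)^{\otimes d}$, and a multiplier $\zeta_j$ drawn from $\nu_0$ or $\nu_1$.

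Let $A_j$ be the admissible law with $(a,c)=(s_jB,c_j)$ and constant $\beta=\sigma_js_j$. Let $D_{\sigma_j}$ be its average over $(s_j,c_j)$. Define

$$Q=\frac1{2M}\sum_{j=1}^{2M}\big[\zeta_jA_j+(1-\zeta_j)D_{\sigma_j}\big].\tag{S6}$$

For $\Pi_+$, the positive family uses $\nu_1$ and the negative family uses $\nu_0$. For $\Pi_-$ these are exchanged. For $\Pi_0$, both use $\nu_0$.

The signed measure $Q$ has total mass one, and $\|Q\|_1\le1+2\zeta_*$. Let $\omega_\pm$ be the total coefficients of $D_\pm$. For any assignment of $\nu_0$ and $\nu_1$ to the slots, Hoeffding's inequality shows that $\omega_\pm\ge0$ except with probability $2e^{-c'M}$, for a constant $c'>0$.

When $\omega_\pm\ge0$, the measure $Q$ is a mixture with a latent family $\sigma$ and a latent sign $s$. It is admissible with $\beta=E[\sigma s\mid x,w]$. Each partial derivative of $\beta$ is a posterior covariance bounded by $B$. On the exceptional event, replace $Q$ by $D_+$. This changes $EQ^{\otimes n}$ by $o(1)$ in norm, because $n=o(M)$. The priors are obtained by applying Lemma 3 to the random law $Q$ and conditioning on the Lipschitz event.

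Ad 1) It suffices to compare the measures $EQ^{\otimes n}$ defined by (S6). Change the multiplier laws one slot at a time. For slot $j$, write

$$Q=H+\zeta_j\Delta,\qquad \Delta=\frac{A_j-D_{\sigma_j}}{2M}.$$

Here $H$, $\zeta_j$ and $\Delta$ are independent, $E\Delta=0$, and $\|\Delta\|_1\le1/M$. The measure $H$ is (S6) with $\zeta_j=0$. Thus $\|H\|_1\ge1$ and, for large $k$,

$$E\|H\|_1^n\le1+2e^{-c'M}(1+2\zeta_*)^n\le2.$$

Expand $E(H+\zeta_j\Delta)^{\otimes n}$ according to the number $\ell$ of factors $\Delta$. The terms with $\ell=1$ vanish. The terms with $\ell=0$ or $2\le\ell\le L$ are the same under $\nu_0$ and $\nu_1$. Summing the remaining terms over all slots bounds the total change by

$$4M\sum_{\ell>L}(n\zeta_*/M)^\ell=o(1).$$

Ad 2) In the latent mixture, $x=\lambda sB+\xi_0$, and $\xi_0$ is independent of $\sigma s$. Hence

$$\frac6B\theta(Q)=E\big[\sigma s\,E(\xi_0\mid x,w)\big]=E\big[\sigma s\,\{\lambda sB-E(\lambda sB\mid x,w)\}\big].\tag{S7}$$

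Let $J=j$ if the draw comes from $A_j$, and $J=0$ if it comes from $D_+$ or $D_-$. Put $\Lambda_j(w)=\varphi(w-c_j)/q^{\otimes d}(w)$. Guess $J$ to be the first index with $\Lambda_j(w)\ge e^{kR_2}$, or zero if there is none, and guess $\lambda=1$.

Average over the patterns. If $J=j$ and $\lambda=1$, then $\log\Lambda_j$ is a sum of $d=k-o(k)$ independent, identically distributed terms with mean $C$. It exceeds $kR_2$ with probability $1-o(1)$. For $i\ne J$, the pattern $c_i$ is independent of $w$, so $E\Lambda_i=1$. Some incorrect index therefore passes with probability at most $2Me^{-kR_2}$. It follows that the error probability $\delta$ of the guess, given the slots, tends to zero in probability.

The function $E(\lambda sB\mid x,w,J,\lambda)$ is within $2B\sqrt\delta$ in $L^2$ of a function of $(x,w)$, obtained by inserting the guess. It is therefore at least as close to its projection $E(\lambda sB\mid x,w)$. So we may add $(J,\lambda)$ to the conditioning in (S7), at a cost of at most $2B\sqrt\delta$.

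After this change, draws with $J\ne0$ contribute zero, and draws with $\lambda<1$ contribute $o(1)$. Given $J=0$ and $\lambda=1$, the variables $\sigma$, $w$ and $(s,x)$ are independent, and $s$ is uniform. Consequently,

$$\theta(Q)=\tfrac16(\omega_+-\omega_-)\,v_B+o_P(1).$$

By the law of large numbers and Lemma 4, $\omega_+-\omega_-$ converges to a limit that is at least $3/8$ under $\Pi_+$, at most $-3/8$ under $\Pi_-$, and zero under $\Pi_0$. Since $v_B/16>\kappa_0$, Lemma 3 gives the claim.

Finally, whenever an estimate errs by less than $\kappa_0$, its sign distinguishes $\Pi_+$ from $\Pi_-$, outside an event of probability $o(1)$. Part 1 then gives the last assertion. ∎

## S4 Detection

Under $\Pi_0$ the link has negligible strength, but it need not be absent. An exact null requires a different construction.

**Theorem 3 (Absent versus strong links).** *Let $0<R<\max\{C/2,\,C-3B^4\}$. There are two priors on networks with measurable mechanisms whose laws of the record are $o(1)$ apart in total variation. Under the first, the link $X\to Y$ is absent. Under the second, $\theta,\bar\theta>\kappa_0$ with probability tending to one. Hence a test of level $\alpha$ over all networks without the link has power at most $\alpha+o(1)$ under the second prior.*

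*Proof.* Use sharp attenuation. Let $P$ be a law on $[-B,B]$, to be chosen below. In this proof, $q=P*\varphi$ and $I$ is the mutual information of $P$. Take $R<R_1<I$ and $M=\lceil e^{kR_1}\rceil$. Draw independent patterns $c_1,\dots,c_M\sim P^{\otimes d}$, and put

$$\Lambda_j(w)=\frac{\varphi(w-c_j)}{q^{\otimes d}(w)},\qquad Z(w)=\frac1M\sum_j\Lambda_j(w).$$

Define an admissible law $Q$ as follows. With probability $1/2$ make a *listed* draw, in which $a=B$ and $c$ is a uniformly chosen $c_j$. Otherwise make a *fresh* draw, in which $a$ is uniform on $\{\pm B\}$ and $c\sim P^{\otimes d}$ independently. Set $\beta=(Z-1)/(Z+1)$, which does not depend on $x$.

The average $\bar Q=EQ$ over the patterns is also admissible. Apply Lemma 3 to $Q$ for the first prior and to $\bar Q$ for the second.

*Strength.* For a listed draw, $Z\to\infty$ in probability, by the law of large numbers and $R_1<I$. Since $Z$ is the likelihood ratio of $w$ between the two types of draw,

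$$E_{\rm fresh}\frac Z{1+Z}=E_{\rm listed}\frac1{1+Z}\to0.$$

Hence $\beta-(2\cdot\mathbf 1_{\rm listed}-1)\to0$ in probability.

Averaged over the patterns, $w$ is independent of $(a,x)$, the noise $\xi_0$ is independent of $\beta$, and $P(\text{listed}\mid a,x)=(1+a/B)/3$. As in (S7),

$$\theta(\bar Q)=\tfrac B6E\big[\beta\,\{a-E(a\mid x)\}\big]\to\tfrac19E\operatorname{Var}(a\mid x)\ge\frac{v_B}{18}>\kappa_0.$$

The bound $v_B/18$ follows by conditioning also on the type of draw.

*Indistinguishability.* Let $\nu(x)=\{\varphi(x-B)+\varphi(x+B)\}/2$ and $u(x)=\varphi(x-B)/\nu(x)\in(0,2)$. With the reference density $Q_*=\nu(x)q^{\otimes d}(w)/(2B)$, we have

$$\frac Q{Q_*}=\frac{1+u(x)Z}2\Big(1+\frac b{2B}\,\frac{Z-1}{Z+1}\Big).$$

This ratio is at least $1/4$ and is 3-Lipschitz in $Z\ge0$.

Let $Q_j=E[Q\mid c_1,\dots,c_j]$, so that $Q_0=\bar Q$ and $Q_M=Q$. Condition on $c_1,\dots,c_{j-1}$ and put $\Delta=Q_j-Q_{j-1}$. Then

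$$E_{c_j}\Delta=0,\qquad\int\Delta=0,\qquad|\Delta|\le\frac{3(\Lambda_j+1)}M\,Q_*.$$

Expand $E_{c_j}Q_j^{\otimes n}-Q_{j-1}^{\otimes n}=\sum_{\ell\ge2}U_\ell$, where $U_\ell$ collects the terms with $\ell$ factors $\Delta$. The triangle inequality gives

$$\|U_\ell\|_1\le(6n/M)^\ell.\tag{S8}$$

After division by $Q_{j-1}^{\otimes n}$, the $\binom n\ell$ terms of $U_\ell$ are orthogonal in $L^2(Q_{j-1}^{\otimes n})$, because $\int\Delta=0$. Let primes refer to an independent copy of $c_j$, and put $\mathcal K=\int\Lambda_j\Lambda_j'\,q^{\otimes d}$. The Cauchy–Schwarz inequality gives

$$\|U_\ell\|_1^2\le\binom n\ell E\Big(\int\frac{\Delta\Delta'}{Q_{j-1}}\Big)^\ell\le\Big(\frac{36n}{M^2}\Big)^\ell E(\mathcal K+3)^\ell.\tag{S9}$$

Both bounds are uniform in $j$ and in the earlier patterns. It remains to use them to show that $M\sum_{\ell\ge2}\|U_\ell\|_1\to0$.

If $R<C/2$, take $P=P^*$ and $2R<R_1<C$. Then (S8) gives a total of $O(n^2/M)=o(1)$.

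If $0<R<C-3B^4$, then $B^2<1/6$, since $C\le B^2/2$. Take $P$ uniform on $\{\pm B\}$. For a scalar $w\sim q$,

$$I=B^2-E\log\cosh(Bw)\ge\frac{B^2-B^4}2,\qquad\rho:=E\tanh^2(Bw)\le B^2(1+B^2).$$

Put $\varepsilon=2B^4$ and $R_1=R+\varepsilon$. Then $\rho^2<\varepsilon$ and $R_1<I$.

By (S8), the terms with $\ell>R_1/\varepsilon$ contribute $o(1)$. For the others, note that $\mathcal K$ is a product of $d$ independent factors, each equal to $1+\rho$ or $1-\rho$ with equal probability. Hence $E\mathcal K^\ell\le\cosh(\ell\rho)^d\le e^{k\ell^2\rho^2/2}$. For each of the finitely many $\ell$ with $2\le\ell\le R_1/\varepsilon$, (S9) gives $M\|U_\ell\|_1=O(e^{k\chi(\ell)})$, where

$$\chi(\ell)=R_1-\frac{\ell(R_1+\varepsilon)}2+\frac{\ell^2\rho^2}4<\frac{(\ell-2)(\ell\varepsilon-2R_1)}4\le0.$$

In both cases $\|EQ^{\otimes n}-\bar Q^{\otimes n}\|_1\to0$, and Lemma 3 completes the proof. ∎

## References

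1. Runge, J., Nowack, P., Kretschmer, M., Flaxman, S. & Sejdinovic, D. Detecting causal associations in large nonlinear time series datasets. arXiv:1702.07007 (2017).
2. Shah, R. D. & Peters, J. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48** (2020).
3. Neykov, M., Balakrishnan, S. & Wasserman, L. Minimax optimal conditional independence testing. *Ann. Statist.* **49** (2021).
4. Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. Semiparametric minimax rates. *Electron. J. Stat.* **3** (2009).
5. Shi, J. & Shah, R. D. Conditional independence testing in time series. arXiv:2609.20772 (2026).
6. Zeng, Z., Balakrishnan, S., Han, Y. & Kennedy, E. H. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118 (2024).
7. Goldfeld, Z., Greenewald, K., Niles-Weed, J. & Polyanskiy, Y. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory* **66** (2020).
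8. Shannon, C. E. A mathematical theory of communication. *Bell Syst. Tech. J.* **27** (1948).
9. Canonne, C. L., Diakonikolas, I., Kane, D. M. & Stewart, A. Testing conditional independence of discrete distributions. *Proc. STOC* (2018).
10. Han, T. S. & Verdú, S. Approximation theory of output statistics. *IEEE Trans. Inf. Theory* **39** (1993).
11. Chatterjee, S. & Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.* **28** (2018).
12. Härdle, W. & Stoker, T. M. Investigating smooth multiple regression by the method of average derivatives. *J. Am. Stat. Assoc.* **84** (1989).
13. Błasiok, J., Gopalan, P., Hu, L., Kalai, A. T. & Nakkiran, P. Loss minimization yields multicalibration for large neural networks. *Proc. ITCS* (2024).
14. Valiant, G. & Valiant, P. Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. *Proc. STOC* (2011).
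15. Wu, Y. & Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* **62** (2016).
16. Robins, J. M. & Ritov, Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16** (1997).
17. Smith, J. G. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Inf. Control* **18** (1971).
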